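# NP-hardness of the C/C/Z/NI capacitated lot-sizing problem and the complexity of prescribed cost sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which assumptions on the costs make the capacitated lot-sizing problem (CLSP) with linear costs tractable. We show that the problem is NP-hard even if all costs and the demand are constant over time and the capacities are non-increasing. This completes the single-item classification of Bitran and Yanasse (1982). We then fix an arbitrary sequence of polynomially bounded, efficiently computable integer costs with positive setup costs, and take only rational capacities and demands as input. Let $k$ be the number of runs of equal unit cost, holding costs included, in $T$ periods. The geometric backward algorithm of Van den Heuvel and Wagelmans (2003) needs only $T^{O(k)}$ line segments. Conversely, even with constant demand, the problem is NP-hard under Turing reductions if $k\ge T^{\Omega(1)}$. If $k/\log^2T\to\infty$, the Exponential Time Hypothesis implies that no algorithm improves the exponent $k\log T$ by more than a factor $O(\log^2T)$.

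*Keywords:* Production; Capacitated lot-sizing problem; Computational complexity

## 1 Introduction

This paper is about the computational complexity of the single-item capacitated lot-sizing problem (CLSP). Known demands in $T$ periods must be met without backlogging, and each period has a production capacity. A production plan is charged a setup cost for each period in which it produces, together with linear production and holding costs. The aim is to find a cheapest plan.

Florian et al. (1980) proved that the CLSP is NP-hard, already for equal demands. Bitran and Yanasse (1982) divided the problem into classes $\alpha/\beta/\gamma/\delta$. The four fields describe, in this order, the setup costs, holding costs, unit production costs and capacities. Each field is Z (zero), C (constant), NI (non-increasing), ND (non-decreasing) or G (general). They proved NP-hardness of six classes:

$$\text{C/Z/NI/NI},\quad \text{C/Z/ND/ND},\quad \text{ND/Z/Z/ND},\quad \text{NI/Z/Z/NI},\quad \text{C/G/Z/NI},\quad \text{C/C/ND/NI}.$$

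On the positive side, Z/G/G/G is a linear program, and G/G/G/C is polynomially solvable (Florian and Klein (1971), Van Hoesel and Wagelmans (1996)). Bitran and Yanasse (1982) gave polynomial algorithms for C/Z/C/G, ND/Z/ND/NI and NI/G/NI/ND. The last class can be solved in $O(T^2)$ time (Chung and Lin (1988), Van den Heuvel and Wagelmans (2003, 2006)). More recently, Mehiri et al. (2026) derived polynomial algorithms from the additive structure of the capacities.

Each of the six hard classes lets some cost vary over time. The results above therefore leave 18 classes undecided, namely those with

$$\beta\in\{\text{C},\text{NI},\text{ND}\},\qquad \gamma\in\{\text{Z},\text{C}\},\qquad (\alpha,\delta)\in\{(\text{C},\text{NI}),(\text{ND},\text{NI}),(\text{C},\text{G})\}.$$

They include the classical model C/C/C/G with stationary costs and varying capacities (see Baker et al. (1978)). Van den Heuvel and Wagelmans (2003) refer to this model as NP-hard, but it contains none of the six classes and we know of no published proof. Their remark concerns the geometric algorithm of Chen et al. (1994), which stores the minimum cost function as a list of line segments and is fast in experiments. They derive a backward version of this algorithm and show that it can take exponential time. Their example uses setup costs that halve from one period to the next. This raises two questions. Is the CLSP still hard when the costs are stationary? More generally, which costs make it hard?

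We answer the first question by showing that C/C/Z/NI is NP-hard, even with constant demand (Theorem 2). This class is contained in all 18 undecided classes, so the classification is now complete (Theorem 4).

For the second question we prescribe the numerical values of all costs. We assume that they are polynomially bounded, efficiently computable integers, with positive setup costs. The complexity then depends on the number $k$ of runs of equal unit cost, after holding costs have been absorbed into the production costs. The backward algorithm needs $T^{O(k)}$ line segments. In the other direction, *every* such cost vector allows us to encode Subset Sum with $\Omega(k/\log T)$ numbers in the capacities, with demand constant over time. Thus, under the Exponential Time Hypothesis, this one algorithm has an optimal exponent up to logarithmic factors for every such cost sequence with $k/\log^2T\to\infty$ (Theorem 11). For periodic costs we obtain an exact dichotomy (Corollary 12).

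Section 2 fixes the notation. Section 3 treats stationary costs and completes the classification. Section 4 analyzes the backward algorithm, and section 5 gives the lower bounds for prescribed costs. Section 6 concludes.

## 2 Problem description

Period $t$ has demand $d_t$, capacity $c_t$, setup cost $K_t$, unit production cost $p_t$ and unit holding cost $h_t$. All data are non-negative rationals. Let $D_t=d_1+\dots+d_t$ and $D_0=0$. A *plan* is a vector $x$ with

$$0\le x_t\le c_t,\qquad Inv_t:=x_1+\dots+x_t-D_t\ge0\qquad(t=1,\dots,T).$$

Its *production set* is $S=\{t:x_t>0\}$, and its cost is $\sum_{t\in S}K_t+\sum_t(p_tx_t+h_tInv_t)$. Up to the constant $\sum_th_tD_t$, this equals

$$\sum_{t\in S}K_t+\sum_{t=1}^Tp'_tx_t,\qquad\text{where } p'_t=p_t+\sum_{i=t}^Th_i. \tag{1}$$

We call $p'_t$ the *price* of period $t$. A *run* is a maximal interval of periods with equal prices. The number of runs is

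$$k=1+|\{t<T:p_t+h_t\ne p_{t+1}\}|.$$

For a vector $v$ and an index set $S$ we write $v(S)=\sum_{t\in S}v_t$. Logarithms are to base 2.

We use two NP-complete problems (Garey and Johnson (1979)). Exact Cover by 3-Sets asks whether a given family of triples contains a partition of the ground set. Subset Sum asks, for positive integers $a_1,\dots,a_n$ and $b\le a:=\sum_ia_i$, whether $\sum_{i\in J}a_i=b$ for some $J$.

The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables. It implies that Subset Sum cannot be solved in time $2^{o(n)}$ times a polynomial in the input size (Impagliazzo et al. (2001), Jansen et al. (2016)). We omit such polynomial factors from all exponential time bounds below.

## 3 The C/C/Z/NI problem with constant demand is NP-hard

Let $K_t=h_t=1$, $p_t=0$ and $d_t=B/T$ for all $t$. Consider a plan with production set $S$ and total production $X\ge B$. Its holding cost is $\sum_t(T+1-t)(x_t-B/T)$, so its total cost equals

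$$\tfrac12(T+1)B+(T+1)(X-B)+\sum_{t\in S}(1-tx_t). \tag{2}$$

If $c_t=1/t$, a full lot adds nothing to the last sum, in whichever period it is produced. We are therefore led to ask whether the demand is a sum of unit fractions.

### 3.1 Sums of unit fractions

Wojtczak (2018) showed that Subset Sum with rational numbers is strongly NP-complete, by assigning a prime denominator to each constraint. We use his encoding. The additional difficulty is that all numerators must equal one and all denominators must differ.

**Lemma 1** *Given a set $A\subseteq\{2,\dots,N\}$, with $N$ written in unary, it is NP-complete to decide whether $A$ has a subset whose reciprocals sum to $1$.*

**Proof** Membership in NP is clear. Take an instance of Exact Cover by 3-Sets with elements $1,\dots,\nu$ and triples $E_1,\dots,E_\mu$, and let $n=\mu+\nu$. Let $r_1=3$, and let $r_2,\dots,r_\nu,q_1,\dots,q_\nu$ be the $2\nu-1$ smallest primes above $3n$. We call these $2\nu$ primes *special*. They are of size $O(n\log n)$. Define

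$$\rho_j=\sum_{e\in E_j}\frac1{q_e}\quad(j=1,\dots,\mu),\qquad \rho_{\mu+e}=\frac1{r_{e+1}}-\frac1{r_e}-\frac1{q_e}\quad(e=1,\dots,\nu),$$

where the term $1/r_{\nu+1}$ is omitted. For $y\in\{0,1\}^n$ we have

$$\frac13+\sum_{j=1}^ny_j\rho_j=\frac{1-y_{\mu+1}}3+\sum_{e=2}^\nu\frac{y_{\mu+e-1}-y_{\mu+e}}{r_e}+\sum_{e=1}^\nu\frac{\sum_{j:\,e\in E_j}y_j-y_{\mu+e}}{q_e}. \tag{3}$$

Every numerator on the right is smaller in absolute value than its denominator. Hence, if no special prime divides the reduced denominator of (3), all these numerators vanish. Then $y_{\mu+e}=1$ for all $e$, and $y_1,\dots,y_\mu$ describe an exact cover. Conversely, an exact cover gives a vector $y$ for which (3) is zero.

Write $\rho_j=u_j/P_j$, where $P_j$ is the product of the two or three special primes in $\rho_j$. Then $u_j$ is coprime to $P_j$. We choose distinct odd integers $m_1,\dots,m_n\ge12n$, not divisible by any special prime, with

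$$m_ju_j\equiv1\pmod{P_j}.$$

To find $m_j$, take a residue class modulo $\operatorname{lcm}(6,P_j)$ whose members satisfy the congruence and are coprime to $6P_j$. It exists by the Chinese remainder theorem. Consider its first $3n$ members that are at least $12n$. A special prime that does not divide $6P_j$ exceeds $3n$, so it divides at most one of them. This excludes fewer than $2n$ members, and fewer than $n$ have been used before. So a suitable $m_j$ remains, and it is polynomially bounded. By the congruence,

$$\rho_j-\frac1{m_jP_j}=\frac{\ell_j}{m_j}\quad\text{for some integer }\ell_j. \tag{4}$$

Let $H$ be the least integer with $2^H\ge\max_jm_j$, and put

$$A_j=\{m_jP_j\}\cup\{2^im_j:1\le i\le H\},\qquad A=\{2,3\}\cup\{2^i:3\le i\le H\}\cup\bigcup_{j=1}^nA_j .$$

All listed numbers are distinct and polynomially bounded. The reciprocals of $A_j$ sum to less than $2/m_j$, so those of $\bigcup_jA_j$ sum to less than $1/6$.

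Suppose that the reciprocals of $A'\subseteq A$ sum to $1$. Since $\frac12+\frac14+\frac16<1$, we have $3\in A'$. Let $y_j=1$ if and only if $m_jP_j\in A'$. No other element of $A'$ is divisible by a special prime. By (4), no special prime divides the reduced denominator of (3), so an exact cover exists.

Conversely, suppose that (3) is zero. For every $j$ with $y_j=1$, write $2^H\ell_j=m_jf_j+g_j$ with integers $f_j$ and $0\le g_j<m_j\le 2^H$. Select $m_jP_j$. Using the binary expansion of $g_j$, also select numbers $2^im_j$ whose reciprocals sum to $g_j/(2^Hm_j)$. By (4), the reciprocals selected from $A_j$ sum to $\rho_j-f_j/2^H$. The sum $s$ of all selected reciprocals therefore satisfies

$$0\le s<\tfrac16,\qquad s+\tfrac13\in2^{-H}\mathbb Z .$$

So $\frac16-s$ is a multiple of $2^{-H}$ in $[0,\frac14)$, and hence a sum of distinct terms $2^{-i}$ with $3\le i\le H$. Adding these terms, $\frac12$ and $\frac13$ to $s$ gives $1$. $\square$

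### 3.2 The reduction

**Theorem 2** *The C/C/Z/NI problem is NP-hard. This holds even if $K_t=h_t=1$ and $d_t=2/T$ for all $t$, and every capacity is a unit fraction with denominator at most $T+1$.*

**Proof** Let $A\subseteq\{2,\dots,N\}$ be as in Lemma 1, where we may assume $N\ge6$. Put $T=2N$, $B=2$ and

$$c_t=\begin{cases}1/t&\text{if }t\in A\cup\{1\},\\ 1/(t+1)&\text{otherwise.}\end{cases}$$

These capacities are non-increasing. A full lot in period 1 covers the demand of the first $N$ periods. As $c_1+\dots+c_6>2$, the instance is feasible.

By (2), every plan costs at least $T+1$. Equality holds if and only if $X=2$ and $x_t=1/t$ for all $t\in S$. Such a plan has $S\subseteq A\cup\{1\}$, and $1\in S$ because $d_1>0$. So the reciprocals of $S\setminus\{1\}$ sum to $1$. Conversely, suppose that the reciprocals of $A'\subseteq A$ sum to $1$. Full lots in $A'\cup\{1\}$ produce all demand by period $N$, and form a plan of cost $T+1$. $\square$

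The problem is thus NP-hard even if numerators and denominators are written in unary. This agrees with the pseudo-polynomial algorithm of Florian et al. (1980), which needs integer quantities. Rescaling the units of product and money by $(T+1)!$ gives integer data with $O(T\log T)$ bits each, so ordinary NP-hardness holds for integer data as well.

### 3.3 Numerical example

Let $A=\{2,3,6\}$ and $N=6$. Then $T=12$, $d_t=\frac16$ and

$$c=\left(1,\tfrac12,\tfrac13,\tfrac15,\tfrac16,\tfrac16,\tfrac18,\tfrac19,\dots,\tfrac1{13}\right).$$

The identity $\frac12+\frac13+\frac16=1$ corresponds to full lots in periods 1, 2, 3 and 6. The ending inventories are $\frac16(5,7,8,7,6,6,5,4,3,2,1,0)$. The plan has setup cost 4 and holding cost 9, so it attains the lower bound $T+1=13$.

### 3.4 A reduction with a short horizon

Any CLSP instance can be solved by enumerating its $2^T$ production sets. If general rational capacities and a general demand level are allowed, the exponent cannot be reduced much in the present case.

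**Proposition 3** *Unless ETH fails, the C/C/Z/NI problem with $K_t=h_t=1$ and constant demand cannot be solved in time $2^{o(T/\log T)}$.*

**Proof** Take a Subset Sum instance. Let $q_1<\dots<q_n$ be the $n$ smallest primes above $\max\{n,6\}$, and put

$$N=6q_n,\quad T=2N,\quad Q=6\prod_iq_i,\quad \varepsilon=\frac1{4aQ(T+1)^2},\quad B=1+\sum_i\frac1{2q_i}+\varepsilon b .$$

Then $T=O(n\log n)$ and $B<2$. Let

$$c_1=1,\qquad c_{2q_i}=\frac1{2q_i},\qquad c_{3q_i}=\frac1{3q_i}+2\varepsilon a_i,\qquad c_{6q_i}=\frac1{6q_i}-\varepsilon a_i,$$

and let $c_t=2/(2t+1)$ in all remaining periods. Without the $\varepsilon$-terms, consecutive capacities decrease by at least $1/(2(T+1)^2)>3\varepsilon a$. So $c$ is decreasing. As before, the instance is feasible, and a full lot in period 1 covers the first $N$ periods. We claim that some plan costs at most $\frac12(T+1)B$ if and only if the Subset Sum instance is solvable.

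Given a solution $J$, produce full lots in period 1, in periods $3q_i$ and $6q_i$ for $i\in J$, and in period $2q_i$ for $i\notin J$. Then $X=B$ and the last sum in (2) is zero.

Conversely, consider a plan of cost at most $\frac12(T+1)B$. Since $\sum_{t\in S}t(c_t-x_t)\ge c(S)-X$, it follows from (2) that

$$\sum_{t\in S}(1-tc_t)+\bigl(c(S)-B\bigr)\le0,\qquad c(S)\ge B. \tag{5}$$

The negative terms $1-tc_t$ add up to at least $-N\varepsilon a$. A period with $c_t=2/(2t+1)$ would contribute $1/(2t+1)>N\varepsilon a$, so $S$ contains no such period. Moreover, $1\in S$ and $c(S)-B\le N\varepsilon a$.

Let $j_i\in\{0,\dots,6\}$ be the sum of $6q_i/t$ over $t\in S\cap\{2q_i,3q_i,6q_i\}$. The number $\sum_i(j_i-3)/(6q_i)$ differs from $c(S)-B$ by at most $2\varepsilon a$. It is a multiple of $1/Q$ and $(N+2)\varepsilon a<1/Q$, so it is zero. Hence $q_i$ divides $j_i-3$, which gives $j_i=3$ for every $i$.

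Thus $S\cap\{2q_i,3q_i,6q_i\}$ is either $\{2q_i\}$ or $\{3q_i,6q_i\}$. The first sum in (5) is then zero, so $c(S)=B$. The indices $i$ of the second kind solve the Subset Sum instance. Since $T/\log T=O(n)$, the proposition follows. $\square$

### 3.5 The complete classification

Classes are ordered field by field, with $\text{Z}\subset\text{C}\subset\text{NI},\text{ND}\subset\text{G}$.

**Theorem 4** *A class $\alpha/\beta/\gamma/\delta$ is polynomially solvable if it is contained in one of*

$$\text{Z/G/G/G},\quad\text{G/G/G/C},\quad\text{NI/G/NI/ND},\quad\text{ND/Z/ND/NI},\quad\text{C/Z/C/G}.$$

*Every other class is NP-hard, even with constant demand and with all numerators and denominators written in unary.*

**Proof** The five polynomial cases were cited in section 1. Theorem 2 gives the asserted hardness for C/C/Z/NI. We first obtain it for four of the classes of Bitran and Yanasse.

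Keep the capacities and demands of Theorem 2 and let $h_t=0$. With $K_t=1/t$ and $p_t=0$, a plan costs $X+\sum_{t\in S}(1/t-x_t)$. With $K_t=1$ and $p_t=T-t$, it costs $TX+\sum_{t\in S}(1-tx_t)$. The argument of Theorem 2 applies in both cases. This settles NI/Z/Z/NI and C/Z/NI/NI.

Next we reverse the capacities. Let $T=N(N+2)$, $d_t=1/(N(N+1))$ and $e_t=\max\{N+2-t,1\}$. Put $c_t=1/e_t$ if $e_t\in A\cup\{N+1\}$, and $c_t=1/(e_t+1)$ otherwise. The capacities are non-decreasing, total demand is $1+c_1$, and a full lot in period 1 covers the first $N$ periods. These include all periods with $e_t\in A$.

With $K_t=1/e_t$ and $p_t=0$, a plan costs $X+\sum_{t\in S}(1/e_t-x_t)$. With $K_t=1$ and $p_t=N+1-e_t$, it costs $(N+1)X+\sum_{t\in S}(1-e_tx_t)$. In both cases, the lower bound given by $X=1+c_1$ and a zero sum is attained if and only if the reciprocals of a subset of $A$ sum to $1$. This settles ND/Z/Z/ND and C/Z/ND/ND.

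Finally, take a class with $\alpha\ne\text{Z}$ and $\delta\notin\{\text{Z},\text{C}\}$ that contains none of these five hard classes. If $\delta\supseteq\text{ND}$, then $\alpha,\gamma\subseteq\text{NI}$. If $\delta\supseteq\text{NI}$, then $\alpha,\gamma\subseteq\text{ND}$ and $\beta=\text{Z}$. So for $\delta=\text{ND}$, NI and G, the class is contained in NI/G/NI/ND, ND/Z/ND/NI and C/Z/C/G, respectively. $\square$

The decline in capacity may also be caused by the growing demand for a second product.

**Corollary 5** *Lot-sizing with two items that share a constant capacity is NP-hard, even if each item has stationary costs, one demand is constant and the other is non-decreasing.*

**Proof** Item 1 has the costs and demand of Theorem 2. The joint capacity is 2. Item 2 has demand $2-c_t\ge1$, setup cost 1, no production cost and holding cost $T+2$. Let $Inv'_t$ be its inventory and $I=\sum_tInv'_t$.

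The production of item 1 satisfies $x_t\le c_t+Inv'_{t-1}$, so by (2) it costs at least $T+1-TI$. Item 2 can skip a setup in period $t$ only if $Inv'_{t-1}\ge1$, so it costs at least $T-I+(T+2)I$. The total is at least $2T+1+I$. Hence cost $2T+1$ is attainable if and only if the instance of Theorem 2 has a plan of cost $T+1$. $\square$

## 4 Time complexity of the backward algorithm

From now on we use objective (1) and assume integer setup costs with $1\le K_t\le R$.

For $X\in[D_{t-1},D_T]$, let $F_t(X)$ be the minimum cost of periods $t,\dots,T$ if $X$ units have been produced earlier and total production must be $D_T$. Let $F_t(X)=\infty$ for other $X$, or if no such continuation exists. The backward algorithm of Van den Heuvel and Wagelmans (2003) starts from $F_{T+1}(D_T)=0$ and applies

$$F_t(X)=\min\Bigl\{F_{t+1}(X),\ \min_{X\le Y\le X+c_t}\bigl[K_t+p'_t(Y-X)+F_{t+1}(Y)\bigr]\Bigr\}.$$

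The optimal value is $F_1(0)$. Each function is stored as a list of line segments, where single points are allowed and adjacent collinear segments are merged. An iteration computes a lower envelope, in a number of operations polynomial in the number of segments. The original algorithm also discards values $X>c_1+\dots+c_{t-1}$, which can only shorten the lists.

The function $F_t$ is the minimum, over all production sets, of value functions of linear programs. Each of these is convex and piecewise linear on a closed interval. So $F_t$ is lower semicontinuous, and its segments have polynomial encoding length. It remains to count them.

Fix periods $u\le v$. For $S\subseteq\{u,\dots,v\}$ let

$$r(S)=\max_{u-1\le j\le v}\bigl(D_j-c(S\cap[u,j])\bigr).$$

This is the least earlier production with which $S$ can meet the demand through period $v$. The next proof follows a knapsack-type recursion, as in Lawler and Moore (1969), while the earlier production varies.

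**Lemma 6** *There is a family $\mathcal S$ of at most $6T^3R^2$ subsets of $\{u,\dots,v\}$ such that for every $S\subseteq\{u,\dots,v\}$ some $S'\in\mathcal S$ satisfies*

$$K(S')\le K(S),\qquad r(S')\le r(S),\qquad c(S')\ge c(S).$$

**Proof** Let $X\ge D_{u-1}$ and $\kappa\in\{0,\dots,TR\}$. Let $M_i(\kappa,X)$ be the largest $c(S)$ over sets $S\subseteq\{u,\dots,i\}$ with $K(S)\le\kappa$ and $X+c(S\cap[u,j])\ge D_j$ for $u\le j\le i$. The value is $-\infty$ if there is no such set, and also for negative $\kappa$. We have $M_{u-1}(\kappa,X)=0$. Put

$$M'_i(\kappa,X)=\max\{M_{i-1}(\kappa,X),\ M_{i-1}(\kappa-K_i,X)+c_i\}.$$

Then $M_i(\kappa,X)$ equals $M'_i(\kappa,X)$ if the test $X+M'_i(\kappa,X)\ge D_i$ succeeds, and $-\infty$ otherwise.

There are at most $T(TR+1)$ tests. As $M'_i(\kappa,X)$ is non-decreasing in $X$, each test changes its outcome at most once when $X$ increases. So at most $T(TR+1)+1\le3T^2R$ outcome vectors occur. The recursion depends on $X$ only through these outcomes. With a fixed rule for ties, each outcome vector determines a maximizing set for every finite $M_v(\kappa,X)$, which gives at most $2TR$ sets.

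Let $\mathcal S$ consist of all these sets. Given $S$, take the maximizer for $\kappa=K(S)$ and $X=r(S)$. $\square$

**Theorem 7** *If the setup costs are integers in $\{1,\dots,R\}$ and there are $k$ runs, then every $F_t$ has at most $(3TR)^{4k}$ line segments, for all capacities and demands.*

**Proof** Let $v$ be the last period of the run that contains $u$, and let $p$ be its price. For $X\in[D_{u-1},D_T]$ we have

$$F_u(X)=\min\bigl\{K(S)+p(Y-X)+F_{v+1}(Y):\ S\subseteq\{u,\dots,v\},\ r(S)\le X\le Y\le X+c(S)\bigr\}. \tag{6}$$

Indeed, every continuation from $X$ yields such a pair $(S,Y)$. Conversely, a pair with a finite value has $Y\ge D_v$. Producing in $S$ as early as possible until the level $Y$ is reached then meets the demand through period $v$. By Lemma 6, we may restrict (6) to $S\in\mathcal S$.

Suppose that $F_{v+1}$ has $M$ segments, with slopes in $\{-p'_1,\dots,-p'_T\}$. By lower semicontinuity, it is the lower envelope of their closures. Fix $S$ and one closed segment, with domain $[Y_0,Y_1]$. The objective in (6) is linear in $Y$. Depending on the sign of its coefficient, the minimum is attained at $Y=\max\{Y_0,X\}$ for all $X$, or at $Y=\min\{Y_1,X+c(S)\}$ for all $X$. This gives at most two segments, each with slope $-p$ or with the slope of the original segment.

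So $F_u$ is the lower envelope of at most $2|\mathcal S|M$ segments. Between two consecutive endpoints of these segments, it is infinite or a minimum of lines with at most $T$ different slopes. Counting the endpoints as separate segments, $F_u$ has at most

$$4|\mathcal S|M(T+1)\le48T^4R^2M\le(3TR)^4M$$

segments. Since $F_{T+1}$ is a single point, the theorem follows by induction over the runs. $\square$

The dependence on $R$ cannot be removed. The exponential example of Van den Heuvel and Wagelmans (2003) has $k=1$ and $R=2^{T-2}$.

## 5 Hard instances for prescribed costs

In this section the costs are given, with integers $1\le K_t\le R$ and $0\le p'_t\le P$. We may choose only the capacities and the demand. Let $m$ be the least positive integer with $2^m>mR$. Then $2^m\le2mR$ and $m=\Theta(\log 2R)$.

The *surplus* of a set $S$ in period $t$ is $s_t(S)=c(S\cap[1,t])-D_t$. We call $S$ *feasible* if all its surpluses are non-negative. Write $\pi(S)=\sum_{t\in S}p'_tc_t$. Full lots in a feasible set $S$ form a plan of cost at most $K(S)+\pi(S)$. Conversely, the production set $S$ of any plan is feasible, and at most $s_T(S)$ units of its capacity are unused. So the plan costs at least

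$$K(S)+\pi(S)-P\,s_T(S). \tag{7}$$

### 5.1 Blocks with two alternatives

List the $k-1$ periods $t$ with $p'_t\ne p'_{t+1}$. Delete $t=1$ if it occurs, and keep every third entry, starting with the first. This gives at least $\lfloor k/3\rfloor$ disjoint *pairs* $\{t,t+1\}$. Neither period 1 nor a period directly after a pair belongs to a pair.

Equal subset sums allow us to turn any $m$ pairs into a choice between two sets with the same setup cost.

**Lemma 8** *From any $m$ pairs we can find, in time polynomial in $R$, a non-empty union $W$ of some of these pairs, with earliest pair $\{u,u+1\}$, sets $U,V\subseteq W$, and integers $\kappa\ge1$ and $g_t$ $(t\in W)$ with the following properties, where $G=4^m$.*

*(i) $K(U)=K(V)=\kappa$, $u\in U\setminus V$ and $u+1\in V\setminus U$.*

*(ii) $\sum_{t\in W}|g_t|<3G$.*

*(iii) If $S\subseteq W$ meets $\{u,u+1\}$ and $K(S)=\kappa$, then $g(S)\le-G$, with equality if and only if $S\in\{U,V\}$.*

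**Proof** Let the pairs be $\{t_j,t_j+1\}$ with $t_1<\dots<t_m$. The subset sums of the differences $K_{t_j}-K_{t_j+1}$ take at most $m(R-1)+1<2^m$ values. So there are disjoint index sets $I_1,I_2$, not both empty, with equal sums. We may assume that the least index in $I_1\cup I_2$ lies in $I_1$. Let $W$ be the union of the pairs indexed by $I_1\cup I_2$. The set

$$\{t_j:j\in I_1\}\cup\{t_j+1:j\in I_2\}$$

and its complement in $W$ have the same setup cost $\kappa$. The former contains $u$, and the latter contains $u+1$.

Give the periods of $W'=W\setminus\{u,u+1\}$ the weights $g_t=1,2,4,\dots$, so that $g(W')<G/4$. We have just seen that $W'$ has subsets with setup costs $\kappa-K_u$ and $\kappa-K_{u+1}$. Let $U'$ and $V'$, respectively, be the unique heaviest such subsets. Define

$$U=\{u\}\cup U',\quad V=\{u+1\}\cup V',\quad g_u=-G-g(U'),\quad g_{u+1}=-G-g(V').$$

Properties (i) and (ii) hold, and so does (iii) if $S$ contains exactly one of $u$ and $u+1$. If $S$ contains both, then $g(S)\le-2G+g(W')<-G$. All sets can be found by enumerating $O(4^m)$ subsets. $\square$

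Let $1\le n\le k/(3m)$. Apply Lemma 8 to $n$ successive groups of $m$ pairs. We obtain blocks $W_1,\dots,W_n$ in chronological order, with data $u_i,U_i,V_i,\kappa_i$ and $g$. Let $v_i=\max W_i$ and $L=10nG$.

We define an integer *base instance*. Period $t\in W_i$ has capacity $iLK_t+g_t$. Period $u_i+1$ has demand $L/2$, and period $v_i$ has demand $iL\kappa_i-G-L/2$. These demands are added if the two periods coincide. All other capacities and demands are zero. The factor $i$ makes a setup more productive in later blocks, which prevents setups from being moved forward in time.

**Lemma 9** *A set $S\subseteq\bigcup_iW_i$ with $K(S)\le\sum_i\kappa_i$ is feasible in the base instance if and only if $S\cap W_i\in\{U_i,V_i\}$ for all $i$. In that case its surplus is zero in every period $v_i$, and at least $1$ in every period $u_i+1<v_i$.*

**Proof** Write $S_i=S\cap W_i$, $E_0=0$ and $E_j=\sum_{i\le j}i\,(K(S_i)-\kappa_i)$. Then

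$$s_{v_j}(S)=LE_j+\sum_{i\le j}\bigl(g(S_i)+G\bigr), \tag{8}$$

and the last sum has absolute value at most $4nG<L/2$.

Let $S$ be feasible. Since the $E_j$ are integers, (8) gives $E_j\ge0$. On the other hand,

$$0\ge K(S)-\sum_i\kappa_i=\sum_{j=1}^n\frac{E_j-E_{j-1}}j=\frac{E_n}n+\sum_{j<n}E_j\Bigl(\frac1j-\frac1{j+1}\Bigr).$$

So all $E_j$ vanish, and $K(S_i)=\kappa_i$ for all $i$. By (8), the surplus on entering any block is less than $L/2$. The demand in period $u_i+1$ therefore forces $S_i$ to meet $\{u_i,u_i+1\}$. Lemma 8(iii) gives $g(S_i)+G\le0$ for all $i$. As $s_{v_n}(S)\ge0$, equality holds throughout, so $S_i\in\{U_i,V_i\}$.

Conversely, if $S_i\in\{U_i,V_i\}$ for all $i$, then (8) is zero for every $j$. The surplus in a period $u_i+1<v_i$ is at least $L-3G-L/2\ge1$. There are no other periods with positive demand. $\square$

### 5.2 The reduction

**Proposition 10** *Let integer costs with $1\le K_t\le R$, $0\le p'_t\le P$ and $k$ runs be given, together with a Subset Sum instance with $n\le k/(3m)$ numbers. In time polynomial in $T$, $R$, $P$ and the size of that instance, we can construct a list of feasible CLSP instances, each with the given costs, constant demand and a cost bound. The Subset Sum instance is solvable if and only if some instance in the list has a plan within its bound.*

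**Proof** We modify the base instance in three steps.

*Step 1: encoding the numbers.* Let $\Delta_i=\pi(U_i)-\pi(V_i)$ in the base instance. Exchange the names $U_i$ and $V_i$ where necessary, so that $\Delta_i\ge0$. Write $\{u_i,u_i+1\}=\{\alpha_i,\beta_i\}$ with $\alpha_i\in U_i$ and $\beta_i\in V_i$. The integer $\Delta=\sum_i\Delta_i$ is polynomially bounded in $T$, $R$ and $P$. The list has one instance for every $\sigma\in\{0,\dots,\Delta\}$.

Put $\varepsilon=1/(9a)$, $\lambda=3(3P+2)(\Delta+1)$ and

$$w_i=\frac{\Delta_i+\varepsilon a_i}\lambda,\qquad \eta_i=\frac{\varepsilon a_i-p'_{\alpha_i}w_i}{p'_{\alpha_i}-p'_{\beta_i}},\qquad z=\frac{\sigma+\varepsilon b}\lambda .$$

The denominator of $\eta_i$ is a non-zero integer, because the price changes within every pair. Add $\eta_i+w_i$ to the capacity of $\alpha_i$. Add $\eta_i$ to the capacity of $\beta_i$ and to the demand of $v_i$. Finally, add $z$ to the demand of $v_n$. After these changes,

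$$c(U_i)-c(V_i)=w_i,\qquad \pi(U_i)-\pi(V_i)=\Delta_i+\varepsilon a_i=\lambda w_i. \tag{9}$$

We have $z\le\sum_iw_i\le(\Delta+1)/\lambda$ and $|\eta_i|\le\varepsilon a_i+Pw_i$. So the absolute values of all changes add up to at most

$$3\varepsilon a+(3P+2)(\Delta+1)/\lambda=\tfrac23 .$$

All data therefore remain non-negative. By integrality, every set that is now feasible was feasible in the base instance.

For $J\subseteq\{1,\dots,n\}$ let $S_J=\bigcup_{i\in J}U_i\cup\bigcup_{i\notin J}V_i$. Its surplus in period $v_j$ with $j<n$ is $w(J\cap[1,j])\ge0$, and its final surplus is $w(J)-z$. By Lemma 9, the feasible subsets of $\bigcup_iW_i$ with setup cost at most $\sum_i\kappa_i$ are exactly the sets $S_J$ with $w(J)\ge z$. The set $J=\{1,\dots,n\}$ satisfies this inequality.

*Step 2: making demand constant.* Denote the current demands by $d^0_t$ and their partial sums by $D^0_t$. Let $\tau_1<\dots<\tau_\ell=T$ be the periods with positive demand together with period $T$, and let $\tau_0=0$. By the choice of the pairs, no period of

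$$\Phi=\{\tau_{j-1}+1:1\le j\le\ell\}$$

lies in a block. Replace every demand by $d=1+D^0_T+\sum_ic(W_i)$, and give period $\tau_{j-1}+1$ the capacity $(\tau_j-\tau_{j-1})d-d^0_{\tau_j}$.

For $\tau_{j-1}<t\le\tau_j$ we now have $s_t(\Phi)=(\tau_j-t)d-D^0_{\tau_j}$. This is positive for $t<\tau_j$ and equals $-D^0_t$ for $t=\tau_j$. A set that omits $\tau_{j-1}+1$ has surplus at most $\sum_ic(W_i)-d<0$ in period $\tau_j$. So every feasible set contains $\Phi$. Moreover, for $S\subseteq\bigcup_iW_i$, the set $\Phi\cup S$ is feasible if and only if $S$ was feasible after step 1, and the final surplus is unchanged.

*Step 3: scaling.* Multiply all capacities and demands by $\theta=1/(1+P\sum_tc_t)$. This preserves the feasible sets. Below, $\pi$ refers to the capacities before scaling, so $\theta\pi(S)<1$ for every $S$. The bound on (1) is

$$Z=K(\Phi)+\sum_i\kappa_i+\theta\bigl(\pi(\Phi\cup S_\emptyset)+\lambda z\bigr).$$

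By (9) and $z\le\sum_iw_i$, the last term is less than 1. As setup costs are integers, a plan of cost at most $Z$ has setup cost at most $K(\Phi)+\sum_i\kappa_i$. Its production set is therefore $\Phi\cup S_J$ for some $J$ with $w(J)\ge z$. By (7) and (9), it costs at least

$$Z+\theta(\lambda-P)\bigl(w(J)-z\bigr).$$

Since $\lambda>P$, this forces $w(J)=z$. Conversely, if $w(J)=z$, then full lots in $\Phi\cup S_J$ cost exactly $Z$.

Finally, because $\varepsilon a<1$, the equation $w(J)=z$ holds if and only if $\sum_{i\in J}\Delta_i=\sigma$ and $\sum_{i\in J}a_i=b$. All possible values of $\sigma$ occur in the list, so the proposition follows. $\square$

### 5.3 The complexity of a cost sequence

Call an infinite sequence $\Gamma=(K_t,p_t,h_t)_{t\ge1}$ of non-negative integers *admissible* if $K_t\ge1$, its entries are bounded by a polynomial in $t$, and they can be computed in time polynomial in $t$. An instance of CLSP($\Gamma$) consists of rational capacities and demands for periods $1,\dots,T$. Its costs are the first $T$ terms of $\Gamma$. Let $k(T)$ be the number of runs, and let $R(T)=\max_{t\le T}K_t$. We can now combine the two bounds.

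**Theorem 11** *Let $\Gamma$ be admissible.*

*(a) The backward algorithm solves CLSP($\Gamma$) in time $2^{O(k(T)\log T)}$, up to a polynomial factor in the input size. In particular, it is polynomial if $k(T)$ is bounded.*

*(b) If $k(T)=T^{o(1)}$, then CLSP($\Gamma$) is not NP-hard, unless ETH fails.*

*(c) If $k(T)\ge T^\epsilon$ for some $\epsilon>0$ and all large $T$, then CLSP($\Gamma$) is NP-hard under Turing reductions, even with constant demand.*

*(d) Let $f(T)=k(T)/\log(2R(T))$. If $f(T)/\log T\to\infty$, then CLSP($\Gamma$) cannot be solved in time $2^{o(f(T))}$, even with constant demand, unless ETH fails.*

**Proof** Part (a) follows from Theorem 7, since $R(T)$ is polynomially bounded. Under the assumption of (b), the running time in (a) is $2^{T^{o(1)}}$. A polynomial reduction would then solve 3-SAT in subexponential time.

For (c) and (d), let $m(T)$ be the value of $m$ for $R=R(T)$. Given a Subset Sum instance with $n$ numbers, take the least $T$ with $k(T)\ge3n\,m(T)$ and apply Proposition 10. This $T$ exists under either assumption. Both $R$ and $P$ are polynomially bounded in $T$.

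In case (c), $T$ is polynomial in $n$, because $m(T)=O(\log T)$. So the reduction takes polynomial time.

In case (d), note that $m$ is non-decreasing in $T$ and that $k$ increases by at most one per period. Hence $k(T)=3n\,m(T)$, which gives $f(T)=\Theta(n)$ and $\log T=o(n)$. So the reduction takes time $2^{o(n)}$, and an algorithm as in (d) would solve Subset Sum in time $2^{o(n)}$. $\square$

Part (d) applies whenever $k(T)/\log^2T\to\infty$. The exponents in (a) and (d) then differ by a factor $O(\log^2T)$, and by a factor $O(\log T)$ if the setup costs are bounded. For periodic costs, which include stationary and seasonal ones, no gap remains.

**Corollary 12** *Let $\Gamma$ be a periodic sequence of non-negative rational costs with positive setup costs. If all holding costs are zero and the production cost is constant, then CLSP($\Gamma$) is polynomially solvable. Otherwise it is NP-hard under Turing reductions, and it can be solved in time $2^{O(T)}$ but, unless ETH fails, not in time $2^{o(T)}$. Both lower bounds hold with constant demand.*

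**Proof** After multiplication by a common denominator, $\Gamma$ is admissible and $R(T)$ is bounded. In the first case $k(T)=1$. Conversely, if $p_t+h_t=p_{t+1}$ for all $t$, then summing over one cycle shows that we are in the first case. So in the second case every cycle contains a price change, and $k(T)=\Theta(T)$. Now apply Theorem 11. The bound $2^{O(T)}$ follows by solving one linear program for each production set. $\square$

## 6 Conclusion

The CLSP is NP-hard even when a declining capacity is the only parameter that varies over time. This decides every remaining single-item class in the notation of Bitran and Yanasse (1982). For admissible cost sequences, hardness is governed by the number of price changes, regardless of their direction. Under ETH, the geometric backward algorithm has a nearly optimal exponent for each such sequence with $k(T)/\log^2T\to\infty$.

These are worst-case results. The hard instances use quantities with a large common denominator, so they do not conflict with the good performance observed by Chen et al. (1994). We have not determined which cost sequences with unbounded $k(T)=O(\log^2T)$ are polynomially solvable. It also remains open whether the C/C/Z/NI problem can be solved in time $2^{o(T)}$.
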